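# Mission-Independent Belief Formation for Autonomous Decisive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Rakow's doxastic framework, a belief formation condenses observations into one of finitely many beliefs, and decisions depend on these beliefs alone. The formation is synthesized for one list of LTL goals. We ask whether it can be built before the goals are known. We call a formation *mission-independent* if, for every goal list, some strategy that reads only the beliefs performs as well as the best strategy that reads the observations.

We consider finite worlds with distinctly labelled states and an observable knowledge base. Under full observation, the existence of a mission-independent formation is decidable and finite memory suffices, but neither the running time nor the memory has an elementary bound. Under partial observation, existence is undecidable. Both lower bounds hold with two beliefs and two actions, although each single mission then has a trivial formation. If the actions must also be justified by the content of arbitrary given beliefs, even checking a given formation against all missions is undecidable.

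## 1 Introduction

The perception of an autonomous vehicle is designed and certified once, whereas its missions change throughout its lifetime. An engineer would therefore like to fix how sensor data become beliefs without knowing what the vehicle will be asked to do. This choice should not rule out a mission that the sensors would have permitted.

Rakow [13] gives a framework in which this wish can be made precise. A system has finitely many possible beliefs. A *belief formation* selects one after each history of observations, and a *doxastic strategy* chooses actions from the history of beliefs. The system is *autonomous-decisive* if (i) it believes each of its actions to be a best one, and (ii) it loses nothing compared with a system that reads the observations directly. The goal list is an input of the synthesis problem in [13], and the witness formation is read off a strategy for these goals. A new mission may thus require a new formation.

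In this paper we exchange the quantifiers and ask for one formation that serves all missions. We call a formation *mission-independent* if (ii) can be met for every goal list. For worlds with distinctly labelled states and an observable knowledge base, we prove the following.

1. Mission independence has a characterisation that does not mention goals (Theorem 1). A given finite-state formation can be checked in polynomial space.
2. For fully observed worlds, it is decidable whether a mission-independent formation exists, and a finite-state one can then be synthesized (Theorem 3). The problem is TOWER-hard (Theorem 8). It is TOWER-complete for fully observed *open-ended* worlds, where, roughly, a choice remains reachable from every cycle on which actions still matter.
3. For partially observed worlds, existence is undecidable (Theorem 9).
4. Whether a given formation can meet both (i) and (ii) for all missions is undecidable, even under full observation and with a single belief (Theorem 10).

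The lower bounds in 2 and 3 use two actions and two beliefs. For any one mission, such a system can simply let its belief name its next action. The difficulty comes from the quantification over missions.

**Outline.** Section 2 recalls the framework, and Section 3 defines and characterises mission independence. Section 4 gives the synthesis procedure and Section 5 the lower bounds. Section 6 treats the content of beliefs. We discuss related and future work in Section 7 and conclude in Section 8.

## 2 Ingredients of the Doxastic Framework

We recall the notions of [13] in the form in which we need them.

**Worlds.** A *world* is a finite Kripke structure with states $S$ and initial states $\mathit{Init}$. The system, Ego, has a finite set $A$ of actions. Since the environment is adversarial, we only need the nonempty set $\mathit{Post}(s,a)$ of states that may follow $s$ when Ego plays $a$. Every such function $\mathit{Post}$ comes from a world in the sense of [13]. A sink for disabled actions is treated like any other state.

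**Observations.** Ego acts in the *design-time world* $W_D$. The *observation* of a state is its label restricted to the observable propositions. A *history* is the sequence of observations along a finite initial path. The world is *fully observed* if distinct states have distinct observations. Each state also carries a knowledge base. Throughout, we assume:

- **(A1)** Distinct states of $W_D$ have distinct labels, so that a goal can name a state.
- **(A2)** The knowledge base of a state is determined by its observation.

**Missions.** A *mission* $\psi$ is a finite prioritised list of LTL goals. A *strategy* $\sigma$ maps histories to actions. Its *value* is the largest $n$ such that all initial paths following $\sigma$ satisfy the goals of priority up to $n$. Removing paths cannot lower the value.

**Beliefs.** A *reality* is a world with a set of current states, and a *belief* is a finite set of realities. A finite set $\mathbb B$ of possible beliefs is given. We write $\mathbb B(o)$ for the set of those that satisfy the knowledge base at observation $o$. It can be computed by LTL model checking, and we assume it to be nonempty.

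A *belief formation* $f$ maps histories to $\mathbb B$. All formations in this paper are required to be *knowledge-consistent*: $f(h)\in\mathbb B(o)$ whenever $h$ ends in $o$. The *belief history* $\bar f(h)$ is the sequence of values of $f$ on the nonempty prefixes of $h$. A formation is *finite-state* if a Mealy machine computes it. A *doxastic strategy* $\tau:\mathbb B^+\to A$ acts in $W_D$ as the strategy $\tau\circ\bar f$.

**Autonomous decisions.** A *possible-worlds strategy* reads the state labels of a believed world. It is *dominant* in a belief $B$ if it has the best possible value in each reality of $B$. The belief *justifies* an action if some dominant possible-worlds strategy plays this action after all initial paths to current states.

The pair $(f,\tau)$ is *autonomous-decisive* for $\psi$ if

- **(i)** $f(h)$ justifies $\tau(\bar f(h))$ for every history $h$, and
- **(ii)** no strategy has a greater value than $\tau\circ\bar f$.

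## 3 Mission Independence

**Definition 1 (mission-independent, universally autonomous).** A formation $f$ is *mission-independent* if for every mission some doxastic strategy satisfies (ii). It is *universally autonomous* if for every mission some doxastic strategy satisfies (i) and (ii).

The second property implies the first. Call a belief *neutral* if in its worlds the successors do not depend on Ego's action. A neutral belief justifies every action, so for neutral beliefs the two properties coincide. The lower bounds of Section 5 therefore hold for both.

**Example 1 (Five lanes).** In a fully observed world, Ego first steers towards a lane $i\in\mathbb Z_5$ and arrives in lane $i$ or $i+1$. It then turns or drives on, which leads to one of two sinks. The knowledge bases are empty.

For a fixed mission, Ego only has to tell two lanes apart, so two beliefs suffice for (ii). But for each $i$ there is the mission "turn in lane $i$ or drive on in lane $i+1$". A mission-independent formation must hence colour the five-cycle properly, and it needs three beliefs.

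The example suggests that only histories reached by a common strategy need to be separated. For $I\subseteq S$, write $a\preceq_I a'$ if $\mathit{Post}(s,a)\subseteq \mathit{Post}(s,a')$ for all $s\in I$. Write $a\simeq_I a'$ if equality holds for all $s\in I$. Let $I_\sigma(h)$ be the set of last states of the $\sigma$-paths with history $h$. It depends only on the decisions of $\sigma$ at proper prefixes of $h$. We say that $\sigma$ *reaches* $h$ if this set is nonempty.

**Definition 2 (tight strategy).** A strategy $\sigma$ is *tight* if $\sigma(h)$ is $\preceq_{I_\sigma(h)}$-minimal for every history $h$ that it reaches.

**Theorem 1 (Characterisation).** *A formation $f$ is mission-independent if and only if, for every tight $\sigma$ and every $\beta\in\mathbb B^+$, there is an action $a$ such that*
$$a\simeq_{I_\sigma(h)}\sigma(h)\quad\text{for all }h\text{ reached by }\sigma\text{ with }\bar f(h)=\beta .$$

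*Proof.* Assume the condition, and let $\sigma_0$ be optimal for a given mission. By recursion on $|h|$, choose $\sigma(h)$ to be a $\preceq_{I_\sigma(h)}$-minimal action below $\sigma_0(h)$. Then $\sigma$ is tight. Each of its paths is a $\sigma_0$-path, so it is optimal. Let $\tau(\beta)$ be the action given by the condition. By induction on the length, $\tau\circ\bar f$ and $\sigma$ have the same paths.

Conversely, let $f$ be mission-independent, $\sigma$ tight and $|\beta|=n$. By (A1), there is an LTL goal stating that the first $n+1$ states form a $\sigma$-path. The strategy $\sigma$ achieves this goal, so some $\sigma'=\tau\circ\bar f$ does too.

Suppose that $\sigma$ and $\sigma'$ have the same paths with $k\le n$ states, as they do for $k=1$. At every reached history $h$ of length $k$, the goal forces $\sigma'(h)\preceq_{I_\sigma(h)}\sigma(h)$. Tightness gives $\sigma'(h)\simeq_{I_\sigma(h)}\sigma(h)$, so the paths with $k+1$ states agree as well. The case $k=n$ shows that $a=\tau(\beta)$ is as required. ∎

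**Corollary 2.** *Mission independence of a given Mealy machine is decidable in PSPACE. The existence of a mission-independent formation is a $\Pi^0_1$ property.*

*Proof.* A violation is witnessed by $|A|$ histories with the same belief history, one excluding each action. Guess them letter by letter, together with minimal actions. Store their sets $I_\sigma$, their machine states, and which of them still coincide. Coinciding histories must receive the same action. Any such guess extends to a tight strategy, so Savitch's theorem gives the first claim.

The condition for $|\beta|\le n$ is decidable and concerns only histories of length at most $n$. König's lemma gives the second claim. ∎

## 4 Synthesis under Full Observation

A *move* of a state $s$ is an inclusion-minimal set among the sets $\mathit{Post}(s,a)$. A *choice state* has at least two moves. A state is *indifferent* if $\mathit{Post}(s,a)$ does not depend on $a$.

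The *move graph* has an edge from $s$ to every member of a move of $s$. A state is *live* if it can reach a choice state in this graph, and *idle* if it can reach only indifferent states. Paths of length zero count in both cases. A world is *open-ended* if every state on a cycle of the move graph is live or idle.

TOWER is the class of problems decidable in time bounded by a tower of twos of elementary height. Hardness refers to elementary reductions [16].

**Theorem 3 (Synthesis).** *For fully observed worlds, it is decidable whether a mission-independent formation exists. If so, a finite-state one can be computed. For fully observed open-ended worlds, the problem is in TOWER.*

In this section $W_D$ is fully observed. Histories are then paths, and a tight strategy selects a move at each history it reaches. Unboundedly many histories may share a belief history, and we must keep track of which of them can be reached together. We show that only finitely many such patterns are essentially different.

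**Complexes.** A *complex* is a finite set of vertices, labelled by non-idle states, with a family of *faces*. This family is closed under subsets and contains the empty set and all singletons. Two distinct vertices are *adjacent* if they form a face. In a *simplex*, every set is a face. Subcomplexes are always induced.

Let $\Delta$ be a complex, possibly unlabelled, with vertices $1,\dots,k$. The *substitution* $\Delta[C_1,\dots,C_k]$ has as its vertices the disjoint union of those of the $C_i$. A set $F$ is a face if every $F\cap C_i$ is a face of $C_i$ and $\{i: F\cap C_i\ne\emptyset\}$ is a face of $\Delta$. A complex is *constructible* if it is built from single vertices and the empty complex by substitutions with $k\le|S|$.

Let $\Delta_s$ have as vertices the non-idle members of the moves of $s$, and as faces the sets contained in a move. For a complex $C$, obtain $C^+$ by substituting $\Delta_s$ for each vertex labelled $s$. A vertex of $C^+$ is thus a pair $(v,s')$, and we call $v$ its *parent*. Constructibility is preserved by $C\mapsto C^+$ and by taking subcomplexes.

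Let $C_0$ be the simplex on the non-idle initial states. By induction, the vertices of the iterate $C_0^{+n}$ are the initial paths of the move graph that have $n$ edges and end in a non-idle state. A set of these paths is a face exactly when one tight strategy reaches them all.

**Colourings.** If the world is open-ended, call all non-idle states *counted*. Otherwise, call the live states counted. In both cases, predecessors of counted states are counted, and an uncounted state has only one move. A vertex is counted if its label is. Put $m=|\mathbb B|$ and
$$N=|S|\,(m|S|)^{|S|}.$$

A face is *conflicting* if one can select a move for each of its vertices so that no single action produces all the selected moves. It is *bad* if it is conflicting or has more than $N$ counted vertices.

A *colouring* of $C$ assigns a belief in $\mathbb B(s)$ to each vertex labelled $s$ of each $C^{+n}$, $n\ge0$. A *cell* is the subcomplex of $C^{+n}$ formed by the vertices whose line of ancestors, up to and including the vertex itself, carries a given sequence of beliefs. The colouring is *good* if no cell has a bad face.

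**Lemma 4.** *A formation is mission-independent if and only if the colouring of $C_0$ that it induces is good.*

*Proof.* Idle states impose no condition in Theorem 1. Hence mission independence means that no cell has a conflicting face. It remains to derive the bound $N$ from this.

Let $F$ be a face of a cell and $s$ a live state. Take a path with fewer than $|S|$ edges from $s$ to a choice state. Extending all $s$-labelled members of $F$ along this path gives a face. No two extensions lie in the same cell, since selecting different moves for them would give a conflict. So at most $m^{|S|}$ members of $F$ are labelled $s$, and at most $|S|m^{|S|}$ are live.

In an open-ended world, a path through $|S|+1$ non-idle states contains a cycle, so its first state is live. If $F$ lies at level $n\ge|S|$, its ancestors at level $n-|S|$ therefore form a face of live vertices in a cell. Each has at most $|S|^{|S|}$ descendants in $F$, so $|F|\le N$. The levels $n<|S|$ have at most $|S|^{|S|}$ vertices. ∎

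**Morphisms.** A *morphism* $g:C\to D$ is a label-preserving map of vertices that sends faces to faces and is injective on the counted vertices of each face. Two complexes are *equivalent* if there are morphisms in both directions. Substitution respects equivalence in each argument.

A morphism sends bad faces to bad faces, because it identifies vertices of a face only if they have a unique move. It also induces a morphism $C^+\to D^+$ by $(v,s)\mapsto(g(v),s)$. Indeed, $\Delta_s$ is a simplex for uncounted $s$, and counted vertices have counted parents. Consequently, good colourings pull back along morphisms.

**Finiteness.** A face may contain arbitrarily many uncounted vertices, so substitutions can be nested arbitrarily deeply. The next lemma deals with this.

A *context* is a complex in which some pairwise non-adjacent vertices are unlabelled *holes*. Given a set $\Lambda$ of uncounted states, it is a *$\Lambda$-context* if every vertex adjacent to a hole has its label in $\Lambda$. A *term* over a set of contexts is a finite tree of contexts, with one child for each hole. It denotes a complex by substitution.

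**Lemma 5.** *The terms over a finite set $\Gamma$ of $\Lambda$-contexts fall into finitely many equivalence classes.*

*Proof.* For $K\in\Gamma$, obtain $R_K$ by deleting the holes and the $\Lambda$-labelled vertices. Let $U$ consist of disjoint copies of the $R_K$ and one further vertex for each label in $\Lambda$. Its faces are the unions of a face of one $R_K$ with any set of further vertices.

Every term has a morphism to $U$. Send the $\Lambda$-labelled vertices to the further vertices, and all others to their copies. To check this, note that vertices from different nodes of the term are adjacent only if one node is above the other and the upper vertex is adjacent to a hole. The vertices of a face with labels outside $\Lambda$ thus come from a single node.

We argue by induction on $|\Lambda|$ and, within that, on $|\Gamma|$. Call a term *full* if it uses every member of $\Gamma$. By the inner induction, the other terms have finitely many classes. We give them *stage* $-1$.

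Let $\Lambda=\{\ell_1,\dots,\ell_\lambda\}$. An edge of a term is *marked* $\ell$ if its hole is adjacent to a vertex labelled $\ell$. The *stage* of a full term is the largest $j\in\{0,\dots,\lambda\}$ such that some path from its root to a full subterm contains distinct edges marked $\ell_j,\dots,\ell_1$, in this order.

Consider a term of stage $\lambda$. The $\lambda$ vertices that witness the marks form a face together with any face of the full subterm. That subterm contains a copy of every $R_K$. So $U$ maps to the term, and the term is equivalent to $U$. This also settles the case $\Lambda=\emptyset$.

Now let $0\le j<\lambda$, and suppose that the terms of stage below $j$ have finitely many classes. In a term of stage $j$, every subterm has stage at most $j$. The nodes of stage $j$ form a subtree containing the root, and no edge of this subtree is marked $\ell_{j+1}$.

At each node of the subtree, fill the holes of the children of lower stage with fixed representatives of their classes. Since holes are pairwise non-adjacent, the remaining holes gain no neighbours. The result is an equivalent term over a fixed finite set of $(\Lambda\setminus\{\ell_{j+1}\})$-contexts. By the outer induction, stage $j$ has finitely many classes. ∎

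**Lemma 6.** *The constructible complexes without bad faces fall into finitely many equivalence classes. In an open-ended world, each of them is equivalent to a complex whose size is at most a tower of twos of height $O(N+|S|)$.*

*Proof.* Let $c(C)$ be the largest number of counted vertices in a face, $d(C)$ the largest number of distinct labels in a face, and $e(C)$ the number of distinct labels in $C$. None of these increases on passing to a subcomplex. We use induction on the *rank* $r=c+d+e\le N+2|S|$. Only the empty complex has rank $0$.

Take a construction tree of a complex $C$ of rank $r>0$. Its nodes of rank $r$ form a subtree containing the root, and they agree in $c$, $d$ and $e$.

- Suppose $c(C)>0$. An argument of rank $r$ already has a face with $c(C)$ counted vertices. So no argument at an adjacent position contains a counted vertex. In particular, arguments of rank $r$ are pairwise non-adjacent.
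- Suppose $c(C)=0$, and two adjacent arguments of some node have rank $r$. Take a face with $d(C)$ labels in the first. Any vertex of the second can be added to it, so it already carries all labels of $C$. Then $C$ is equivalent to a simplex with distinct labels, and there are finitely many of these.

Apart from the exception in the second item, we may thus regard the arguments of rank $r$ as holes and replace the other arguments by representatives. This makes $C$ equivalent to a term over a fixed finite set of $\Lambda$-contexts, where $\Lambda$ is the set of uncounted non-idle states. Lemma 5 applies.

In an open-ended world, $\Lambda=\emptyset$. A term is then a disjoint union of copies of the $R_K$, and one copy of each occurring $R_K$ suffices. If the representatives of lower rank have at most $z\ge1$ vertices, each $R_K$ has at most $|S|z$. The number of such complexes is at most doubly exponential in $|S|z$. Each rank therefore adds a bounded number of exponentials. ∎

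*Proof of Theorem 3.* A *split* of a complex is a partition into subcomplexes indexed by $\mathbb B$. We require that no part has a bad face, and that each vertex labelled $s$ lies in a part indexed by a member of $\mathbb B(s)$.

We compute a set $\mathcal P$ of complexes. Start with the parts of all splits of $C_0$. For every $D\in\mathcal P$, add the parts of all splits of $D^+$. Each part is first replaced by a smallest equivalent subcomplex, and it is added only if its class is new. By Lemma 6 this terminates.

Next compute the greatest $\mathcal G\subseteq\mathcal P$ such that, for every $D\in\mathcal G$, the complex $D^+$ has a split whose parts are equivalent to members of $\mathcal G$. Accept if $C_0$ has such a split.

Suppose $C_0$ has a good colouring. Call $D$ *viable* if $D^+$ has a good colouring. Viability is invariant under equivalence, and the first level of a good colouring is a split into viable parts. So the viable members of $\mathcal P$ belong to $\mathcal G$, and we accept.

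Conversely, suppose we accept. Fix the witnessing splits, and fix morphisms from their parts to members of $\mathcal G$. We build a machine whose states are pairs $(D,v)$, with $D\in\mathcal G$ and $v$ a vertex of $D$. On reading $s$, it finds the part of $D^+$ containing $(v,s)$, outputs its index, and follows its morphism to the next pair. The first step uses $C_0$ in the same way. If the required vertex does not exist, the machine outputs fixed knowledge-consistent beliefs from then on.

By induction, all histories of a cell lead to the same $D$, and their second components define a morphism from the cell to $D$. Since $D$ has no bad face, neither has the cell. By Lemma 4, the machine is mission-independent.

Finally, if $C$ is equivalent to $C'$, then the image of a morphism $C'\to C$ induces a subcomplex equivalent to $C$. So in an open-ended world the members of $\mathcal P$ obey the size bound of Lemma 6. The running time is elementary in that bound. ∎

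## 5 Limits of Synthesis

A formation must serve all tight strategies at once, without knowing which one is in use. We exploit this to make it compute. Both lower bounds pass through the following model.

**Definition 3 (token program).** A *token program* consists of

- a finite set $Q$ of states, with initial states $Q_0$ and an equivalence relation $\approx$;
- a finite alphabet $\Sigma$;
- sets $\delta_0(q,b),\delta_1(q,b)\subseteq Q$ for $q\in Q$ and $b\in\Sigma$, which are disjoint if $q$ is designated as *choosing* and equal otherwise;
- a nonempty family of *forbidden* subsets of $Q\times\Sigma$, each of size one or two.

A *token* is a word $u=q_0b_0q_1\dots q_n$, and its state is $q_n$. Its *view* is obtained by replacing the states by their $\approx$-classes. A *run* starts with the tokens $Q_0$. In each round, every token $u$, with state $q$, writes a letter $b$, receives a choice $c\in\{0,1\}$, and is replaced by the tokens $ubq'$ with $q'\in\delta_c(q,b)$. We require:

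- **(P1)** In each round of each run, the tokens have distinct states, and at most one of these is choosing.
- **(P2)** No two members of $Q_0$, or of a set $\delta_c(q,b)$, are equivalent.

A *policy* $g$ maps views to letters. We write $g(u)$ for its value on the view of $u$. It is *safe* if, in runs where all tokens write as $g$ prescribes, the state–letter pairs of a round never include a forbidden set.

**Lemma 7.** *From a token program one can compute, in elementary time, a world with two actions and empty knowledge bases that has the following properties.*

1. *It has a mission-independent formation with two beliefs if and only if the program has a safe policy.*
2. *A finite-state safe policy yields a finite-state such formation.*
3. *If $\approx$ is the identity, the world is fully observed and open-ended.*

*Proof.* We may assume $\Sigma=\{0,1\}$. Otherwise, encode letters by $k$ bits and spread each round over $k$ rounds, during which a token collects its bits in its state. The transitions and forbidden sets apply in the last of these rounds. A word that encodes no letter is forbidden and has no successors. New states are equivalent if they come from equivalent states and hold the same bits.

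*The world.* Name both the actions and the beliefs $0$ and $1$. A *tag* is an element of $Q\times\Sigma$ or the extra symbol $\star$. The *tests* $Z_1,\dots,Z_d$ are the following triples of tags:

- $((q,0),(q,1),(q,1))$ for each $q\in Q$;
- $(\star,x,y)$ for each forbidden set $\{x,y\}$, where possibly $x=y$.

There are three sinks $\mathit{end}_0,\mathit{end}_1,\mathit{err}$. There are three *askers* $\mathit{ask}_1,\mathit{ask}_2,\mathit{ask}_3$, at which action $c$ leads to $\mathit{end}_c$. For each tag $x$ there are an *entry* $\langle x\rangle$ and *forks* $\langle x,c,j,e\rangle$, where $c,e\in\{0,1\}$ and $1\le j\le d$. The initial states are $\langle\star\rangle$ and all $\langle q,b\rangle$ with $q\in Q_0$.

At $\langle x\rangle$, action $a$ leads to $\{\langle x,c,1,0\rangle,\langle x,c,1,1\rangle\}$. Here $c=a$ if the tag $x$ has a choosing state, and $c=0$ otherwise.

The fork $\langle x,c,j,e\rangle$ *demands* action $e$. This means that $e$ leads to a set $M$ and the other action leads to $M\cup\{\mathit{err}\}$, where
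$$M=\begin{cases}
\{\langle x,c,j+1,0\rangle,\langle x,c,j+1,1\rangle\}& e=0,\ j<d,\\
\{\mathit{end}_0\}\cup\{\langle q,b\rangle: q\in\delta_c(x),\ b\in\Sigma\}& e=0,\ j=d,\ x\ne\star,\\
\{\langle\star\rangle\}& e=0,\ j=d,\ x=\star,\\
\{\mathit{end}_0\}\cup\{\mathit{ask}_i: x\text{ is component }i\text{ of }Z_j\}& e=1.
\end{cases}$$

If $\approx$ is the identity, every state is its own observation. Otherwise, the observation erases $c$ and replaces program states by their classes. Every cycle of the move graph, other than the loops at the sinks, contains an entry. Every entry can reach an asker, which is a choice state. So the world is open-ended.

A token $u$ with state $q$ and a letter $b$ determine a path to $\langle q,b\rangle$. Its history $h(u,b)$ determines, and is determined by, the view of $u$ and the letter $b$. Let $h_n$ be the history leading to $\langle\star\rangle$ in round $n$.

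By (P2), the initial states have distinct observations, and so do the members of each move. Hence every history reached by a tight strategy has a unique last state under that strategy. Say that two states *clash* if neither is indifferent and they do not both demand the same action. The moves at distinct histories of equal length can be selected independently. Theorem 1 therefore reads:

> $f$ is mission-independent if and only if no tight strategy reaches two distinct histories with equal belief histories and clashing states.

*From a formation to a policy.* Let $f$ be mission-independent. Consider a set of entry histories that are reached by one tight strategy and have the same belief history. All their continuations with $e=0$ clash with all their continuations with $e=1$. As there are two beliefs, the former receive one belief and the latter the other. By induction on $j$, the continuations to the forks with given $(j,e)$ share a belief history.

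The tags of the set cannot include all components of a test $Z_j$. Otherwise the forks $(j,1)$ lead to three askers, two of which receive the same belief and clash. In particular, whenever $h(u,0)$ and $h(u,1)$ are reached, they receive different beliefs.

For a token $u$ of round $n$, let $g(u)$ be the letter $b$ with $f(h(u,b))=f(h_n)$. If there is no unique such letter, put $g(u)=0$. This depends only on the view of $u$.

Consider a run following $g$. By (P2), its tokens have distinct views. So there is a tight strategy that plays, at each $h(u,g(u))$, the choice that $u$ receives. By induction on $n$, it reaches these histories along the corresponding paths, and those of round $n$ have the belief history of $h_n$. A forbidden set in that round would, together with $\star$, supply all components of a test. So $g$ is safe.

*From a policy to a formation.* Let $g$ be safe. Put $f(h(u,b))=b\oplus g(u)$ and $f(h_n)=0$. At a fork, let the belief be $e$, and at a sink let it be $0$. Give belief $0$ to $\mathit{ask}_1$ and belief $1$ to $\mathit{ask}_3$. Give belief $1$ to $\mathit{ask}_2$ exactly when the current test contains $\star$ and all earlier beliefs at entries were $0$. This defines a function of the history, which is finite-state if $g$ is.

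Fix a tight strategy $\sigma$ and a belief history. Entries occur at the positions divisible by $d+1$, and forks at the other positions. Histories ending in an entry or a fork have belief $0$ at all earlier fork positions. Those ending in an asker have belief $1$ at the preceding position, which is a fork position. Apart from sinks, the three kinds of states therefore never share a belief history. We check each kind.

*Forks* with equal belief histories demand the same action.

For *entries*, let $\beta_0,\dots,\beta_n$ be the beliefs at the entry positions. Consider the run in which a token $u$ of round $i$ writes $b=g(u)\oplus\beta_i$ and receives the choice $\sigma(h(u,b))$. The entries in question are the state–letter pairs of its round $n$, together with $\langle\star\rangle$ if all $\beta_i$ are $0$. By (P1), their tags are distinct and at most one entry is not indifferent.

*Askers* stem from one such set of entries and one test, so each $\mathit{ask}_i$ occurs at most once. If the test contains $\star$ and all $\beta_i$ are $0$, the run follows $g$. Safety then prevents $\mathit{ask}_2$ and $\mathit{ask}_3$ from both occurring. In the other cases, $\mathit{ask}_1$ and $\mathit{ask}_2$ do not both occur, either because $\star$ is absent or by (P1). Hence there is no clash. ∎

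**Full observation.** Our first program uses nested counters in the style of Stockmeyer [17].

**Theorem 8 (Non-Elementary Cost).** *For fully observed open-ended worlds, the existence of a mission-independent formation is TOWER-complete. It is TOWER-hard already with two beliefs, two actions and empty knowledge bases. For such instances, no elementary function bounds the size of a smallest mission-independent Mealy machine.*

*Proof.* Membership is part of Theorem 3. Put $L_0=1$ and $L_{i+1}=L_i2^{L_i}$. Take a deterministic Turing machine deciding a language in TOWER, and an input $w$. For some $n$ elementary in $|w|$, its configurations on $w$ can be written as words of length $L_n$. Let halting configurations repeat forever. We build a program, with $\approx$ the identity, that has a safe policy exactly when $w$ is accepted.

*Starters and writers.* There are choosing states $S_1,\dots,S_{n+1}$, called *starters*, and there are *writers* of levels $0,\dots,n+1$. A writer is a chain of tokens with a deterministic finite control. We number its rounds from $0$.

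Initially we have $S_{n+1}$ and a writer of level $n+1$. With choice $0$, the starter $S_i$ stays. With choice $1$, it is replaced by a writer of level $i-1$ and, if $i>1$, by $S_{i-1}$. A run thus has at most one writer per level and one starter at a time, which gives (P1). We call the writer of level $i+1$ the *parent* of the writer of level $i$.

In its round $t$, a writer of positive level writes a marker bit $\mu_t$, a digit $\xi_t$ and a promised digit $\eta_t$. In the following round, its state *shows* this triple. Each marker $1$ begins a block. The finite control and forbidden singletons enforce $\mu_0=1$ and the following conditions.

- At levels $1,\dots,n$, digits are bits, and those of the first block are all $0$. The promises of a block spell the successor of the number spelled by its digits, least significant bit first and ignoring overflow.
- At level $n+1$, the first block spells the initial configuration. The promises of a block spell the successor configuration, which is checked with a delay of one round. The rejecting state never occurs.

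A writer of level $1,\dots,n$ *signals* when it writes marker $1$ after a block whose digits are all $1$. A writer of level $0$ signals in its round $1$. After signalling, a writer stays for one more round, in which its letter is ignored, and then disappears.

A writer of level at most $n$ also writes a pair $(\hat\mu,\hat\eta)$ in its round $0$ and stores it. As long as its parent is present, forbidden pairs enforce:

1. In the writer's round $0$, the parent shows marker $\hat\mu$ and promise $\hat\eta$.
2. When the writer signals, the parent shows marker $\hat\mu$ and digit $\hat\eta$.
3. If $\hat\mu=1$, the parent shows marker $0$ in all rounds strictly in between.

*Correctness.* Fix a safe policy. We show by induction that every writer of level $i\le n$ signals in its round $L_i$. This holds for $i=0$.

Assume it for $i$, and consider a writer of level $i+1$. What it writes depends only on its view, and hence not on the choices received by the starter created with it. If this starter receives choice $1$ in the writer's round $t$, the child begins when triple $t$ is shown, and signals $L_i$ rounds later. Since $t$ is arbitrary, conditions 1 and 2 give
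$$(\mu_{t+L_i},\xi_{t+L_i})=(\mu_t,\eta_t)$$
whenever the writer has not signalled before its round $t+L_i$. Condition 3 for $t=0$ excludes markers strictly between $0$ and $L_i$.

So all blocks have length $L_i$, and each is the successor of the previous one. If $i<n$, the writer counts from $0$ to $2^{L_i}-1$ and signals in its round $L_{i+1}$. If $i=n$, it writes the computation on $w$, which therefore accepts.

Conversely, if $w$ is accepted, let every writer write this intended sequence. The view of a new writer contains the lifetime of the starter it came from, and hence the age of its parent. So it can write the correct pair $(\hat\mu,\hat\eta)$. This policy is safe.

Lemma 7 now gives hardness. An elementary bound on the size of machines would give an elementary algorithm, by enumeration and Corollary 2. This is impossible for a TOWER-hard problem [16]. ∎

**Partial observation.** If the choices are hidden, one history can play different roles under different missions.

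**Theorem 9 (Undecidability).** *For partially observed worlds, the existence of a mission-independent formation is $\Pi^0_1$-complete, even with two beliefs, two actions and empty knowledge bases. For the same instances, the existence of a finite-state one is undecidable.*

*Proof.* Let $\Sigma$ be a finite set of tiles, with horizontal and vertical matching relations $H$ and $V$. Whether it tiles the plane is $\Pi^0_1$-complete [2]. Moreover, no decidable set contains all tile sets with a doubly periodic tiling and none without a tiling [9].

The program has states $w,w'$ and states $l_t,r_t$ for $t\in\Sigma\cup\{\bot\}$. The equivalence pairs $w$ with $w'$ and each $l_t$ with $r_t$. The only initial state is $w$, which is also the only choosing state. It becomes $\{w\}$ with choice $0$ and $\{l_\bot,w'\}$ with choice $1$. The state $w'$ becomes $r_\bot$. On writing $b$, the states $l_t$ and $r_t$ become $l_b$ and $r_b$, respectively. We forbid

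- $\{(l_t,b)\}$ if $t\ne\bot$ and $(t,b)\notin V$;
- $\{(l_t,b),(r_{t'},b')\}$ if $(b,b')\notin H$.

Conditions (P1) and (P2) hold. In a run, an $l$-token may appear in any round $i\ge1$, and an $r$-token then appears in round $i+1$.

Under a fixed policy, an $l$-token and an $r$-token that appear in round $i$ of different runs have the same views forever. They thus write the same tile $T(i,n)$ in every round $n\ge i$. Every map $T$ on $\{(i,n):1\le i\le n\}$ arises in this way, and the policy is safe exactly when $T$ respects $H$ and $V$.

This region contains arbitrarily large squares. By König's lemma, it can be tiled exactly when the plane can. A doubly periodic tiling gives a finite-state policy. Lemma 7 and Corollary 2 complete the proof. ∎

With empty knowledge bases, one belief per observation always suffices. By Theorems 3 and 9, the least number of beliefs that permits mission independence is computable for fully observed worlds, but not in general.

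## 6 The Content of Beliefs

We now add requirement (i). A believed world can make Ego reject the truly best action. Ego must then imitate, in the real world, a plan that it made in the believed one.

**Theorem 10 (Universal Autonomy).** *It is undecidable whether a given formation is universally autonomous. This holds even for fully observed worlds with empty knowledge bases and a single possible belief, whose constant formation is mission-independent.*

*Proof.* Let $\Sigma,H,V$ be as above, and let $\Sigma_{\rm first},\Sigma_{\rm diag},\Sigma_{\rm last}\subseteq\Sigma$. A *triangle* of size $k\ge1$ assigns tiles $T(i,n)$ for $1\le i\le n\le k$. It is *valid* if it respects $H$ and $V$ and satisfies
$$T(1,1)\in\Sigma_{\rm first},\qquad T(i,i)\in\Sigma_{\rm diag}\ \ (i\ge2),\qquad T(1,k)\in\Sigma_{\rm last}.$$

The existence of a valid triangle is undecidable. To see this, take a Turing machine on a blank one-way tape that stays in place in its first step and halts only on the first cell. Let $T(i,n)$ record cells $i-1,i,i+1$ at time $n$, with an end marker as cell $0$. The conditions can then express the overlap of the triples, the transitions, the start, the blank unvisited cells, and halting.

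Note that every violation of validity is visible in one column or in two adjacent columns.

*The design-time world.* The actions are $*$, $\mathit{halt}$, and the triples $(o,t_0,t_1)\in\{0,1\}\times\Sigma^2$. The states are $\mathit{init}$, sinks $z,\mathit{stop},\mathit{err}$, *spine* states $p\in\{0,1\}$, *column* states $(p,t)\in\{0,1\}\times\Sigma$, and the states of a *monitor*.

- At $\mathit{init}$, action $*$ leads only to $z$. Every other action leads to $z$, to the spine state $1$, or to the first monitor state. At all other states, $*$ acts like $\mathit{halt}$.
- Under $(o,t_0,t_1)$, the spine state $p$ leads to $1-p$ and, if $o=1$, also to $(p,t_p)$. The column state $(p,t)$ leads to $(p,t_p)$.
- Under $\mathit{halt}$, spine and column states lead to $\mathit{stop}$.

With a single belief, a doxastic strategy is a word $a_0a_1\dots$. Before halting, it *opens* column $i\ge1$ if $a_i$ has $o=1$. The tile of this column in row $n\ge i$ is the component $t_{i\bmod 2}$ of $a_n$.

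The monitor is a deterministic finite automaton reading $a_1a_2\dots$. It follows the first opened column $i$, and also column $i+1$ if that is opened. Suppose it first reads a halting action at position $k+1$. It moves to $\mathit{stop}$ if $k=0$, or if the columns it follows violate a condition for a valid triangle of size $k$. Otherwise it moves to $\mathit{err}$.

Every strategy has the path $\pi=\mathit{init}\,z^\omega$, and a strategy starting with $*$ has no other path. For each mission, the optimal value is therefore the value $v$ of $\pi$. The constant formation is mission-independent.

*The belief.* Its only reality has the same states and labels, and its current state is $\mathit{init}$. Its transitions differ as follows.

- At $\mathit{init}$, actions other than $*$ no longer lead to $z$.
- The spine always behaves as if $o=1$.
- A column state can always move to $\mathit{stop}$. Under a halting action it can also stay where it is.
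- Under every action, the successors of a monitor state are all monitor states and $\mathit{stop}$.

The justified actions are the first actions of the optimal strategies of this reality.

*Suppose there is no valid triangle.* Fix a mission and an optimal strategy $\sigma$ of the reality. If $\sigma$ starts with $*$, the word $*^\omega$ satisfies (i) and (ii).

Otherwise, all actions other than $*$ are justified, since they have the same effect at $\mathit{init}$. Moreover, $\sigma$ has value at least $v$. It suffices to find a word without $*$ whose paths in $W_D$, apart from $\pi$, are $\sigma$-paths.

If $\sigma$ never halts on the spine, take a word that never halts or opens a column. If it halts at position $1$, halt there too. If it first halts at position $k+1\ge2$, its column paths define a triangle of size $k$, which is invalid. Open only the one or two columns that show a violation, copy their tiles, and halt at position $k+1$. The monitor then moves to $\mathit{stop}$, so every path other than $\pi$ is a $\sigma$-path.

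*Suppose there is a valid triangle* $T$ of size $k$. Let $\sigma$ be a strategy of the reality that does not start with $*$, writes $T$ into the columns, and halts on the spine at position $k+1$. Let $\varphi_2$ state that the first $k+3$ states form a prefix of a $\sigma$-path. Let $\varphi_1$ state that they form such a prefix or a prefix of $\pi$. Give $\varphi_i$ priority $i$.

In the reality, $\sigma$ has value $2$, whereas starting with $*$ gives value $v=1$. So $*$ is not justified. Consider a word without $*$ that achieves $\varphi_1$ in $W_D$. Its spine path forces it to halt first at position $k+1$, and every column it opens must agree with $T$. The monitor thus enters $\mathit{err}$ at position $k+2$. No $\sigma$-path contains $\mathit{err}$, so $\varphi_1$ fails after all.

The formation is therefore universally autonomous exactly when no valid triangle exists. ∎

## 7 Related and Future Work

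The framework and requirements (i) and (ii) are due to Rakow [13]. Her later report [14] asks which observations, knowledge and beliefs are relevant to a given mission. It extends the question of Damm and Finkbeiner [7] about the perimeter of a world model. Chatterjee, Majumdar and Henzinger [6] synthesize controllers under a budget on observations, and Sakcak et al. [15] study minimal information states for a given task or policy. In these works the objective is given. To our knowledge, the synthesis of one formation for all temporal objectives has not been studied before. Our proofs do not use the synthesis procedure of [13].

Comparing information over all decision problems is Blackwell's idea [5]; see [10] for zero-sum games. Mission independence is a worst-case, dynamic form of such sufficiency. The colouring in Example 1 is analogous to Witsenhausen's zero-error coding with side information [18]. Here the side information is Ego's strategy, and the code must be produced step by step. Comparing strategies by their outcome sets appears in alternating trace containment [1] and in the outcome dominance used in [11]. Berwanger and Doyen [3] decide whether a given regular indistinguishability relation comes from a finite-state observation function. In our problem that relation has to be found.

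Several of our techniques have precedents. Folding information structures up to homomorphic equivalence follows Berwanger, Kaiser and Puchala [4]. Lemmas 5 and 6 supply the finiteness needed here. Forcing agreement between tokens that cannot tell their roles apart is the idea behind the undecidability result of Pnueli and Rosner [12]. Filling a channel so that it can carry nothing else is used by Gastin, Sznajder and Zeitoun [8]. Unlike these settings, ours has no specification among its inputs. All constraints in Lemma 7 are expressed by the world alone.

Two questions remain. For fully observed worlds that are not open-ended, we prove decidability but no upper bound matching Theorem 8. Also, without (A1), different paths may have the same trace, and the proof of Theorem 1 no longer applies.

## 8 Conclusion

We asked whether a belief formation can be fixed before the mission is known. For worlds with distinctly labelled states and an observable knowledge base, a formation loses nothing on any mission exactly when it separates the conflicting decisions of every tight strategy. A proposed finite-state formation can be checked against this criterion in polynomial space. Finding one is decidable but non-elementary under full observation, and undecidable under partial observation. Once arbitrary belief contents must also justify the decisions, even the check is undecidable.
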